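# From Signatures to Scores: Efficiency Thresholds for Finite-Memory Temporal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching truncated expected signatures trains a temporal point process (TPP) on whole sequences without evaluating its likelihood. We study how much Fisher information this keeps at degree $M$ on a long window $[0,T]$. We assume finite memory, conditional gap densities comparable to one exponential density, and an asymptotically additive score.

Consider any polygonal lift, in any dimension, whose increments are affine in $r$ consecutive gaps. At degree $o(T^{2/(r+3)})$, its expected signature keeps at most the information in the frequencies of blocks of $r$ gaps. This threshold is sharp: an explicit lift is as efficient as maximum likelihood once $M/T^{2/(r+3)}\to\infty$.

For the interarrival embedding of Cariou-Kotlarek and Lampos, we find the exact limiting efficiency at every fixed degree. All the signature coordinates together are worth $M-1$ explicit time averages. Up to degree $o(T^{2/5})$ this embedding is no more informative than adjacent pairs of gaps, and at degree $T^{1/2+\varepsilon}$ it is fully efficient. Its behaviour between these two scales remains open.

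## 1 Introduction

TPP models are usually fitted one event at a time, most often by maximum likelihood. Cariou-Kotlarek and Lampos [1] propose a global alternative, SigTPP. They lift each event sequence to a continuous path, the *interarrival embedding*, and match the truncated expected signatures of generated and observed paths. The aim is to give dependence between events a direct training signal. They leave open how the required truncation degree depends on the process.

The usual justification for such a loss is that the full expected signature determines a law [2]. This does not say whether a truncated signature is a good substitute for the likelihood. A loss may identify a parameter and still need many times more data to estimate it. The relevant quantity is the fraction of the Fisher information that the loss keeps.

We study this fraction on long windows, for finite-memory processes with exponential-type gaps and an additive score (Assumptions 1 and 2). Our contributions are as follows.

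1. We prove an information barrier for every polygonal lift whose increments are affine in $r$ consecutive gaps. At degree $o(T^{2/(r+3)})$, no choice of channels or weights improves asymptotically on block frequencies (Theorem 5).
2. We show that the barrier is sharp in height and in location. A lift with $r+1$ channels attains it at diverging degrees below the threshold and is fully efficient above the threshold (Theorem 6).
3. We compute the limiting efficiency of the interarrival embedding at each fixed degree. At the degree $M=8$ used in [1], its $510$ coordinates are worth $7$ time averages. We also show that degree $T^{1/2+\varepsilon}$ is fully efficient (Theorem 7).
4. We evaluate the loss in standard models. For excitation in an exponential Hawkes model at the Poisson point, the efficiency bound is explicit and tends to zero as the memory of the kernel grows (Section 5).

## 2 Related Work

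Expected signature matching was introduced by Papavasiliou and Ladroue [3], extended by Semnani et al. [4], and used for generative training in [5]. Lucchese et al. [6] study estimation of the expected signature itself. Noguer i Alonso [7] derives expected signatures of exponential Hawkes processes and proves local identifiability. Horvath et al. [8] obtain $L^2$ approximation rates for diffusion functionals at a fixed horizon. It is classical that moment matching is efficient when the moments span the score [9, 10]. To our knowledge, earlier work does not determine how much of the score a truncated signature spans as the horizon grows.

Our proofs borrow several ideas. The link between subsequence statistics and polynomials, which gives square-root thresholds, appears in the work of Krasikov and Roditty [11]. Permuting excursions from a repeated state is the basis of Markov exchangeability [12]. Joining blocks through their overlaps is the principle of sequencing by hybridisation [13]. We also use Nummelin's splitting [14] and the relation between iterated sums and iterated integrals [15].

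## 3 Preliminaries

**Temporal Point Processes.** Events occur at times $0<t_1<t_2<\cdots$. Set $t_0=0$, and call $\tau_k=t_k-t_{k-1}$ the *gaps*. We observe the $m$ events before time $T$. A *word* is a finite list of gaps, and $p(\cdot\mid w)$ is the density of the next gap after the history $w$.

**Assumption 1 (Finite Memory).** There are $\lambda>0$, $0<\rho<1<C_0$, an integer $q\ge1$ and $A\ge0$ such that:

- $\rho\lambda e^{-\lambda\tau}\le p(\tau\mid w)\le C_0\lambda e^{-\lambda\tau}$ for all $\tau>0$ and all $w$;
- $p(\cdot\mid w'w)=p(\cdot\mid w)$ whenever $w$ begins with $q$ gaps larger than $A$.

The case $q=1$ covers memory limited in time. The case $A=0$ covers memory limited to a fixed number of events. After a random index with an exponential tail, the gaps coincide with a stationary sequence $(\bar\tau_k)_{k\in\mathbb Z}$ (Appendix A). We write $n=\lfloor T/\mathbb E\bar\tau_0\rfloor$.

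**Additive Statistics.** A *local function* $u$ is a square-integrable function of finitely many $\bar\tau_k$. Let $u_k$ be its shift by $k$, and set

$$
\Sigma_nu=\sum_{k=1}^n(u_k-\mathbb Eu),\qquad \langle u,v\rangle=\sum_{k\in\mathbb Z}\operatorname{Cov}(u,v_k).
$$

Removing null vectors and completing gives a Hilbert space $\mathcal H$ with norm $\|\cdot\|$. Let $\mathcal H_r$ be the closure of the functions of $r$ consecutive gaps. Ordinary $L^p$ norms are written $\|\cdot\|_p$.

The process belongs to a one-parameter family. Let $\ell_T$ be the score of the observation on $[0,T]$ at the true parameter.

**Assumption 2 (Additive Score).** The score is centred and square-integrable, and $\liminf_T\mathbb E\ell_T^2/T>0$. For every $\varepsilon>0$, some local $u$ satisfies $\limsup_T\mathbb E(\ell_T-\Sigma_nu)^2/T\le\varepsilon$.

As $\varepsilon\to0$, these functions converge to a nonzero $s\in\mathcal H$, and $\mathbb E\ell_T^2/n\to\|s\|^2$. For a closed subspace $\mathcal K$ with orthogonal projection $P_{\mathcal K}$, put

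$$
e(\mathcal K)=\|P_{\mathcal K}s\|^2/\|s\|^2,\qquad e_r=e(\mathcal H_r).
$$

Thus $e_r$ is the fraction of the information held by frequencies of blocks of $r$ gaps. Local functions are dense in $\mathcal H$, so $e_r\uparrow1$.

**Signatures [16].** The signature $S^M(X)$ of a path $X$ lists its iterated integrals of orders $0,\dots,M$. By Chen's identity, concatenating paths multiplies their signatures. By the shuffle identity, a product of coordinates of orders $i$ and $j$ is a linear combination of coordinates of order $i+j$.

## 4 The Efficiency of Signature Matching

### 4.1 Lifts of Finite Order

Put $z_k=(\tau_{k-r+1},\dots,\tau_k)$, with $\tau_i=0$ for $i\le0$.

**Definition 3 (Lift of Order $r$).** Fix two finite lists of affine maps $\mathbb R^r\to\mathbb R^d$. The lift is the polygonal path with one piece for each $k=1,\dots,m$, whose increments are the first list evaluated at $z_k$. A final piece uses the second list at $z_{m+1}$, with $\tau_{m+1}$ replaced by $T-t_m$.

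We use three examples.

- The *interarrival embedding* $(t,\Phi_t)$ of [1] has increments $(\tau_k,\tau_k-\tau_{k-1})$, including in the final piece. It has order $2$.
- The *counting lift* is the completed graph of the counting path. It has increments $(\tau_k,0)$ and $(0,1)$, and final increment $(T-t_m,0)$. It has order $1$.
- The *delay lift* of order $r$, in $\mathbb R^{1+r}$, has increments $(0,z_k)$, $(1,0)$ and $(0,-z_k)$, and no final piece.

### 4.2 Efficiency

**Definition 4 (Efficiency).** Let $\mathcal V_T$ be the linear span of the coordinates of $S^M$ of the lift. Let $\Pi_T$ be the $L^2$ projection onto $\mathcal V_T$. The efficiency is

$$
\operatorname{Eff}_T(M)=\sup_{F\in\mathcal V_T}\frac{(\mathbb E[F\ell_T])^2}{\operatorname{Var}(F)\,\mathbb E\ell_T^2}=\frac{\|\Pi_T\ell_T\|_2^2}{\|\ell_T\|_2^2}.
$$

Suppose that $N$ independent sequences are observed, and that a weighted Euclidean distance between empirical and model expected signatures is minimised. Under the usual regularity conditions, the estimator has asymptotic variance $\operatorname{Var}(F)/(N(\mathbb E[F\ell_T])^2)$ as $N\to\infty$, for some $F\in\mathcal V_T$. Optimal weights attain the supremum [9]. Hence the best signature loss needs $1/\operatorname{Eff}_T(M)$ times as many sequences as maximum likelihood. Standardising the coordinates, as in [1], is one choice of weights.

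### 4.3 Theoretical Guarantees

All limits below are as $T\to\infty$, along any sequence, with $r$ fixed.

**Theorem 5 (Information Barrier, proof in Appendix B).** *Under Assumptions 1 and 2, if $M=o(T^{2/(r+3)})$, then every lift of order $r$ satisfies*

$$
\limsup\operatorname{Eff}_T(M)\le e_r.
$$

*The lift and its dimension may depend on $T$.*

**Theorem 6 (Sharp Threshold, proof in Appendix D).** *Under Assumptions 1 and 2, the delay lift of order $r$ satisfies*

$$
\operatorname{Eff}_T(M)\longrightarrow
\begin{cases}
e_r&\text{if }M\to\infty\text{ and }M/T^{2/(r+3)}\to0,\\
1&\text{if }M/T^{2/(r+3)}\to\infty.
\end{cases}
$$

*Moreover, for each $\varepsilon>0$ there are $r$ and $M$, depending on the model but not on $T$, for which $\liminf\operatorname{Eff}_T(M)\ge1-\varepsilon$.*

The exponent has an informal explanation. A signature records the order of the pieces, but it sees longer blocks only if it can recognise which pieces are adjacent. Polynomials of degree $M$ in the distance between two pieces leave about $T/M^2$ candidates for a neighbour. True neighbours also share $r-1$ gaps, and polynomials can compare each of these to precision $M^{-1/2}$. The number of false neighbours is therefore about $T/M^{(r+3)/2}$.

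For the interarrival embedding, define

$$
o_b(x,y)=y\int_0^1\bigl(x+v(y-x)\bigr)^b\,dv,\qquad b\ge0.
$$

Then $o_b(\tau_{k-1},\tau_k)=\int_{t_{k-1}}^{t_k}\Phi_t^b\,dt$. Let $\mathcal O_M\subset\mathcal H_2$ consist of the linear combinations of $o_0,\dots,o_{M-1}$ with stationary mean zero. It represents the centred statistics $\int_0^T\Phi_t^b\,dt$ for $1\le b\le M-1$.

**Theorem 7 (The Interarrival Embedding, proofs in Appendices C and E).** *Under Assumptions 1 and 2, the interarrival embedding has the following properties.*

1. ***Fixed degree.*** *For every fixed $M\ge1$, $\operatorname{Eff}_T(M)\to e(\mathcal O_M)$.*
2. ***Growing degree.*** *If $M=o(T^{2/5})$, then $\limsup\operatorname{Eff}_T(M)\le e_2$.*
3. ***Full efficiency.*** *If $M\ge T^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$, then $\operatorname{Eff}_T(M)\to1$. This also holds for the counting lift.*

Part 2 is the case $r=2$ of Theorem 5. When $e_1<1$, Theorem 5 and part 3 show that the counting lift has critical exponent exactly $1/2$.

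## 5 Results for Standard Models

**Proposition 8 (Examples, proof in Appendix F).** *Assumptions 1 and 2 hold in each case below.*

1. *The intensity is a fixed function of the events in the last $A$ time units, lies between two positive constants, and has a bounded parameter derivative.*
2. *The parameter is the rate of a homogeneous Poisson process. Here $e_1=1$, but $e(\mathcal O_M)<1$ for every $M$.*
3. *The intensity is $\mu+\alpha\sum\beta e^{-\beta(t-t_k)}$, summed over the last $q\ge2$ events, with $\mu,\beta>0$. The parameter is $\alpha$, at any value $\alpha\ge0$. Here $e_r<1$ for all $r<q$.*
4. *The intensity is $1-\alpha+\alpha\sum_{t_k<t}\beta e^{-\beta(t-t_k)}$, and the parameter is $\alpha$, at $\alpha=0$. Here*

$$
e_r=1-(1+2\beta)^{-r}.
$$

In case 4, the kernel has a memory of about $1/\beta$ events. At degree $o(T^{2/5})$, the limiting efficiency of the interarrival embedding is at most $31\%$ for $\beta=0.1$, and at most $4\%$ for $\beta=0.01$. The bound is thus most severe for long-range dependence, which is a main motivation for a global loss.

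## 6 Conclusion

For the finite-memory processes studied here, the least degree at which a lift of order $r$ can improve on block frequencies has order $T^{2/(r+3)}$, whenever $e_r<1$. Above that scale, a suitable lift recovers all the information in the likelihood. When $e_2<1$, the interarrival embedding can be fully efficient only with at least $2^{cT^{2/5}}$ coordinates, for some $c>0$. Adding lagged gaps is far cheaper: any efficiency below one is then reached with a number of coordinates independent of the horizon. Appendix G states the limitations.

# Appendix

## A Regeneration

Rescale time so that $\lambda=1$, and let $\nu$ be the standard exponential law. Constants $C$ do not depend on $T$.

Let $\omega_k=(\xi_k,\sigma_k,\upsilon_k)$, $k\in\mathbb Z$, be i.i.d. Their components are independent, with laws Bernoulli$(\rho)$, $\nu$ and uniform. If $\xi_k=1$, set $\tau_k=\sigma_k$. Otherwise, use $\upsilon_k$ to sample $\tau_k$ from the density $(p(\tau\mid\tau_1,\dots,\tau_{k-1})-\rho e^{-\tau})/(1-\rho)$. A *reset at $k$* is the event

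$$
B_k=\{\xi_{k+i}=1\text{ and }\sigma_{k+i}>A\text{ for }1\le i\le q\},\qquad \pi_0=\mathbb P(B_0)>0.
$$

On $B_k$, the gaps after index $k$ are a fixed function of $(\omega_i)_{i>k}$. Applying this function at resets in $\mathbb Z$ defines the stationary sequence $\bar\tau$. It agrees with $\tau$ after the first reset at a nonnegative index.

We repeatedly use three facts.

- **(R1)** The probability of no reset at $j$ consecutive indices is at most $Ce^{-j/C}$. Changing $\omega_i$ affects only the gaps from index $i$ to the next reset.
- **(R2)** Any $j$ distinct gaps have density at most $C_0^j$ with respect to $\nu^j$. This also holds conditionally on the $\omega_i$ that precede them all.
- **(R3)** If $Z^{(i)}$ is obtained from $Z$ by resampling $\omega_i$, then $\|Z-\mathbb EZ\|_p^2\le C_p\sum_i\|Z-Z^{(i)}\|_p^2$ for $p\ge2$.

Fact (R2) follows by successive conditioning. Fact (R3) is Burkholder's inequality for the Doob martingale.

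An *extended local function* is a square-integrable function of finitely many pairs $(\omega_k,\bar\tau_k)$. We use $\Sigma_n$ and $\langle\cdot,\cdot\rangle$ for these too.

**Lemma S1 (Mixing and Stopping).**

1. *A function of the pairs up to index $0$ and a function of those from index $j$ onwards have correlation at most $Ce^{-j/C}$. If $v$ depends on $K$ consecutive pairs, then $\|\Sigma_nv\|_2^2\le CnK\operatorname{Var}v$ and $\|\Sigma_nv\|_2^2/n\to\|v\|^2$.*
2. *$\|m-n\|_p=O(\sqrt T)$ for all $p<\infty$, and $\mathbb P(m\ge j)\le(C_0T)^j/j!$.*
3. *If $u$ is centred, local and polynomially bounded, its sum over the observed blocks of gaps is $\Sigma_nu+o(\sqrt T)$ in $L^2$.*

*Proof.* (1) If a reset occurs in $[0,j)$, the pairs from index $j$ onwards are determined by $(\omega_i)_{i>0}$. By (R1), the $\phi$-mixing coefficients decay exponentially. Correlations are at most $2\sqrt\phi$ [17]. Summing covariances gives the rest.

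(2) Let $u$ be as in part 3. By (R1), Hölder's inequality and (R3), a sum of $j$ consecutive shifts of $u$ has $L^p$ norm at most $C_p\sqrt j$. In particular, $\|t_j-j\mathbb E\bar\tau_0\|_p\le C_p\sqrt j$. Since $\{m\ge j\}=\{t_j<T\}$, we get $\mathbb P(|m-n|>y\sqrt T)\le C_py^{-p/2}$ for $y\ge1$ and every $p$. The second bound follows from (R2).

(3) Replacing $\tau$ by $\bar\tau$ costs $O(1)$. Splitting according to the value $j$ of $m-n$, the remaining squared error is at most

$$
C\sum_j(1+|j|)\,\mathbb P(m-n=j)^{1/2}\le C\bigl(\mathbb E(1+|m-n|)^{7/2}\bigr)^{1/2}=O(T^{7/8}).\qquad\square
$$

Call a local function $u$ *visible* if the $L^2$ distance from $\Sigma_nu$ to $\mathcal V_T$ is $o(\sqrt T)$. Testing Definition 4 on the approximating elements gives

$$
\liminf\operatorname{Eff}_T(M)\ge e(\mathcal K)\quad\text{if visible functions span a dense subspace of }\mathcal K.\tag{S1}
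$$

We also use the standard fact that polynomials are dense in $L^p$, $p<\infty$, for a finite measure on $\mathbb R^j$ with an exponential moment.

## B Proof of Theorem 5

We first show that certain interactions across $r-1$ gaps are nearly orthogonal to $\mathcal V_T$. We then show that this leaves only block frequencies.

### B.1 Two Polynomial Estimates

**Lemma S2 (Endpoint Extrapolation).** *For $j,M\ge1$, there are weights $\kappa_j(1),\dots,\kappa_j(j)$ such that*

$$
\sum_h\kappa_j(h)P(h)=P(j)\quad\text{if }\deg P<M,\qquad\sum_h\kappa_j(h)^2\le\min(1,M^2/j).
$$

*Proof.* Let $p_0,\dots,p_{j-1}$ be the orthonormal polynomials for counting measure on $\{1,\dots,j\}$. The formulas for discrete Chebyshev polynomials [18, §2.8] give

$$
p_i(j)^2=\frac{2i+1}{j}\prod_{l=1}^i\frac{j-l}{j+l}\le\frac{2i+1}{j}.
$$

Take $\kappa_j(h)=\sum_{i<\min(M,j)}p_i(j)p_i(h)$. Its squared norm is at most $M^2/j$. It is also at most $1$, since $\kappa_j$ is a projection of a unit vector. $\square$

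**Lemma S3 (Sparse Quadrature).** *There is a probability measure $\nu_M$ on $M+1$ positive points with the same moments as $\nu$ up to order $2M+1$. For every $L>0$, it has at most $3\sqrt{(M+1)L}$ atoms in $[0,L]$.*

*Proof.* Take Gauss–Laguerre quadrature. Its nodes $x_i$ are the zeros of the Laguerre polynomial of degree $M+1$. Evaluating that polynomial at $-L$ gives

$$
\prod_i(1+L/x_i)=\sum_j\binom{M+1}{j}\frac{L^j}{j!}\le\sum_j\frac{((M+1)L)^j}{j!^2}\le e^{2\sqrt{(M+1)L}}.
$$

Each node in $[0,L]$ contributes a factor of at least $2$. $\square$

### B.2 Permuting Excursions

Consider a list $X_0,Y_1,X_1,\dots,Y_J,X_J$ with $X_i\in(0,\infty)^{r-1}$. Suppose that $X_{v_0}=\dots=X_{v_j}$, where $v_0<\dots<v_j$. The $j$ sublists $(Y_{v_{h-1}+1},\dots,X_{v_h})$ are called *excursions*, and they can be permuted.

A function $f(X,Y)$ is *$M$-admissible* if it has two properties.

- For each $Y$, it is a polynomial of degree at most $M$ in $X$.
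- For every list and every such choice of excursions, $f$ is, as a function of the permutation, a linear combination of indicators that at most $M$ given excursions occur in a given order.

**Lemma S4 (Adjacency Is Hidden).** *Let the $X_i$ be i.i.d. with law $\nu^{r-1}$, and let the $Y_i$ be i.i.d. and independent of $X$. Fix a polynomial $b$ and bounded functions $a,c$ with $\mathbb Ea(Y_1)=\mathbb Ec(Y_1)=0$. Put*

$$
U=\sum_{i=1}^{J-1}a(Y_i)\,b(X_i)\,c(Y_{i+1}).
$$

*If $M\to\infty$ and $M^{(r+3)/2}=o(J)$, then $|\mathbb E[fU]|\le o(\sqrt J)\,\|f\|_2$, uniformly over $M$-admissible $f$.*

*Proof.* For large $M$, replacing $\nu$ by $\nu_M$ changes neither $\mathbb E[fU]$ nor $\mathbb Ef^2$. We make this replacement, so that the $X_i$ take finitely many values.

Fix $i$. Let $v_0<\dots<v_j=i$ be all the indices up to $i$ at which the value $X_i$ occurs, and write $j=j(i)$. On the event $E=\{X_i=x,\ j(i)=j\}$ with $j\ge1$, permuting the $j$ excursions preserves the law, the event $E$ and the variable $Y_{i+1}$. We claim that

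$$
P(h)=\mathbb E\bigl[f\,a(Y_{v_h})\,c(Y_{i+1})\mathbf 1_E\bigr],\qquad1\le h\le j,
$$

is a polynomial of degree less than $M$.

To see this, apply a uniform random permutation and condition on which excursion goes to position $h$. Consider $p\le M$ given excursions. If they do not include the conditioned one, they occur in a given order with probability $1/p!$. If the conditioned one is the $l$-th in that order, the probability is

$$
\binom{h-1}{l-1}\binom{j-h}{p-l}\frac{(j-p)!}{(j-1)!}.
$$

Both expressions have degree less than $M$ in $h$, which proves the claim.

Put $H_i=\sum_h\kappa_{j(i)}(h)a(Y_{v_h})$ if $j(i)\ge1$, and $H_i=a(Y_i)$ otherwise. Lemma S2 gives

$$
\mathbb E[fU]=\mathbb E[f\widetilde U],\qquad\widetilde U=\sum_iH_i\,b(X_i)\,c(Y_{i+1}).
$$

Given $X$, the summands are martingale differences and the $a(Y_l)$ are orthogonal. Hence

$$
\mathbb E\widetilde U^2\le C\,\mathbb E\sum_ib(X_i)^2\min\bigl(1,M^2/j(i)\bigr).
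$$

We have $\min(1,M^2/j)\le2M/\sqrt{j+1}$. So a value $x$ that occurs $n_x$ times contributes at most $4Mb(x)^2\sqrt{n_x}$ to the sum. By Lemma S3, there are at most $C_LM^{(r-1)/2}$ values in $[0,L]^{r-1}$. Apply Cauchy–Schwarz to these. For the other values, use $b(x)^2\le b(x)^2|x|^2/L^2$ and exactness of the quadrature. This gives

$$
J^{-1}\mathbb E\widetilde U^2\le C_L\bigl(M^{(r+3)/2}/J\bigr)^{1/2}+C/L^2.
$$

Let $J\to\infty$ and then $L\to\infty$. $\square$

### B.3 Passing to the Observation Window

Write $\sigma_{i,j}=(\sigma_{i+1},\dots,\sigma_j)$ and $I_{i,j}=\rho^{i-j}\mathbf 1\{\xi_{i+1}=\dots=\xi_j=1\}$. Fix bounded functions $a_0$ of $j\ge1$ variables and $c_0$ of one variable, and a polynomial $b$ in $r-1$ variables. Define

$$
\begin{aligned}
a&=I_{-j,0}\,a_0(\sigma_{-j,0})-\textstyle\int a_0\,d\nu^j,\\
c&=\pi_0^{-1}\bigl(I_{r-1,r}\,c_0(\sigma_r)\mathbf 1_{B_r}-\mathbf 1_{B_{r-1}}\textstyle\int c_0\,d\nu\bigr),\\
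v&=a\cdot I_{0,r-1}\,b(\sigma_{0,r-1})\cdot c.
\end{aligned}\tag{S2}
$$

The three factors of $v$ are independent, and $a$ and $c$ are centred.

**Proposition S5 (Invisible Directions).** *For a lift of order $r$ and $M=o(T^{2/(r+3)})$, we have $\|\Pi_T\Sigma_nv\|_2=o(\sqrt n)$.*

*Proof.* Increasing $M$ if necessary, assume $M\to\infty$. Let $F\in\mathcal V_T$ with $\|F\|_2\le1$. The function $v$ depends on $K=j+r+q$ consecutive $\omega_k$. Split $\Sigma_nv$ into $K$ residue classes, each a sum over disjoint i.i.d. blocks. It suffices to treat one class. We discard the boundedly many blocks that contain nonpositive indices.

*Step 1: Reduction to an alternating list.* Using the indices of (S2), call a block *special* if $\xi_1=\dots=\xi_{r-1}=1$ and $B_{r-1}\cup(\{\xi_r=1\}\cap B_r)$ holds. The function $v$ vanishes on the other blocks. Call the positions $1,\dots,r-1$ of a special block its *slot*. For $r=1$, the slot is just a cut between two positions.

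Let $X_0,X_1,\dots$ be the gaps in successive slots. Let $Y_i$ be the list of the $\omega_k$ strictly between slots $i-1$ and $i$. The $X_i$ are i.i.d. with law $\nu^{r-1}$, and the $Y_i$ are i.i.d. and independent of them. By the definition of a special block, the gaps between two slots are a function of $Y_i$ alone. Up to a constant factor, special block $i$ contributes $a(Y_i)b(X_i)c(Y_{i+1})$, with both outer factors centred.

The class contains $\gamma n+o(n)$ special blocks in $L^1$, for some $\gamma>0$. Fix $\delta\in(0,1)$, put $J=\lfloor(1-\delta)\gamma n\rfloor$, and let $U$ be as in Lemma S4, with the constant factor absorbed in $b$. Given which blocks are special, their contributions are independent and centred. So the class sum differs from $U$ by at most $C\sqrt{\delta n}+o(\sqrt n)$ in $L^2$.

Let $E$ be the event that all gaps through slot $J$ end before $T$. The law of large numbers gives $\mathbb P(E)\to1$, and $\|U\|_4=O(\sqrt n)$. Since $\delta$ is arbitrary, it remains to show that $\mathbb E[F\mathbf 1_EU]=o(\sqrt n)$.

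*Step 2: Dependence on the list.* Let $\zeta$ collect the $\omega_k$ before slot $0$ and after slot $J$. Let $|X|$ be the sum of all entries of $X_0,\dots,X_J$. Once $|X|$, $Y$ and $\zeta$ are fixed, so is $\mathbf 1_E$. On $E$, so are $m$ and $T-t_m$. The increments of the lift are affine in the gaps, so $F\mathbf 1_E$ is then a polynomial of degree at most $M$ in $X$.

A piece whose last gap lies in $Y_i$ or $X_i$ depends only on $(X_{i-1},Y_i,X_i)$. Permuting excursions therefore permutes the corresponding subpaths and leaves the remaining increments unchanged. In Chen's identity, a term of order at most $M$ takes nontrivial factors from at most $M$ subpaths, in their order of occurrence. This gives the second admissibility property. For $r=1$, condition on $\zeta$ and apply Lemma S4 to finish.

*Step 3: Removing the constraint on $|X|$.* Let $r\ge2$ and $D=(J+1)(r-1)$. The variable $|X|$ has law Gamma$(D)$ and is independent of $X/|X|$. For fixed $t$ and $\zeta$, define

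$$
f_{t,\zeta}(X,Y)=\frac{|X|^M}{\mathbb E|X|^M}\,(F\mathbf 1_E)\bigl(tX/|X|,Y,\zeta\bigr).
$$

By Step 2, this function is $M$-admissible. Averaging $\|f_{t,\zeta}\|_2^2$ over the law of $(|X|,\zeta)$ gives at most

$$
\frac{\mathbb E|X|^{2M}}{(\mathbb E|X|^M)^2}=\prod_{i=0}^{M-1}\Bigl(1+\frac M{D+i}\Bigr)\le e^{M^2/D}=1+o(1).
$$

Let $U^\circ$ be $U$ evaluated at $X^\circ=DX/|X|$. By independence, $\mathbb E[F\mathbf 1_EU^\circ]$ is the same average of $\mathbb E[f_{t,\zeta}U^\circ]$. Orthogonality in $Y$ gives

$$
\|U-U^\circ\|_2^2\le CJ\,\mathbb E\bigl(b(X_1)-b(X_1^\circ)\bigr)^2=o(J),
$$

because $|X|/D\to1$ and all moments of $X_1^\circ$ are bounded. We may thus replace $U^\circ$ by $U$ on both sides and apply Lemma S4. $\square$

### B.4 Only Block Frequencies Remain

Let $F_T\in\mathcal V_T$ be centred, with $\|F_T\|_2\le1$. By Lemma S1 and separability, every sequence of horizons has a subsequence along which

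$$
\Lambda(v)=\lim n^{-1/2}\,\mathbb E[F_T\Sigma_nv]
$$

exists for every extended local $v$. The functional $\Lambda$ is shift-invariant, and $|\Lambda(v)|\le\|v\|$.

For $j\ge0$ and $\varphi\in L^2(\nu^j)$, put $v^\varphi=\pi_0^{-1}I_{0,j}\,\varphi(\sigma_{0,j})\mathbf 1_{B_j}$. Let $\tau^*$ be an independent gap sequence conditioned on $B_0$. For $k\ge0$,

$$
\mathbb E[F_T\,v^\varphi_k]=\int\varphi(w)\,\mathbb EF_T(\tau_1,\dots,\tau_k,w,\tau^*)\,\nu^j(dw).\tag{S3}
$$

By the Riesz theorem, there is a function $G$ on words, square-integrable on each length, such that $\Lambda(v^\varphi)=\int G\varphi\,d\nu^j$.

**Proposition S6 (Structure of Limits).** *Under the hypotheses of Proposition S5, there is $g\in L^2(\nu^r)$ such that, almost everywhere and for all $j\ge r$,*

$$
G(w_1,\dots,w_j)=G(w_1,\dots,w_{r-1})+\sum_{k=r}^jg(w_{k-r+1},\dots,w_k).\tag{S4}
$$

*As a local function, $g$ has $\mathbb Eg=0$ and $\|g\|\le1$. Moreover, $\Lambda(u)=\langle g,u\rangle$ for every local $u$.*

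*Proof.* *Step 1: Additivity.* Expanding (S2) gives four shifts of functions of the form $v^\varphi$. Proposition S5 says that $\Lambda(v)=0$ for all $a_0,b,c_0$. Hence

$$
G(wxy)-G(wx)-G(xy)+G(x)=0
$$

almost everywhere, where $x$ has length $r-1$ and $y$ is one gap. Set $g(xy)=G(xy)-G(x)$. Induction gives (S4).

*Step 2: Functions between two resets.* Let $j\ge q$, let $\psi$ be bounded, and put $v=\psi(\omega_1,\dots,\omega_j)\mathbf 1_{B_0}\mathbf 1_{B_j}$. Let $W=(\bar\tau_1,\dots,\bar\tau_j)$. By (R2), the signed measure $\mathbb E[v;W\in dw]$ has a bounded density $\varphi$ with respect to $\nu^j$. The two resets make the earlier gaps, $W$ and the later gaps independent. So $\mathbb E[F_Tv_k]$ equals the right side of (S3), and

$$
\Lambda(v)=\mathbb E[v\,G(W)].\tag{S5}
$$

For $\psi=1$, the right side is $\pi_0^2\,j\,\mathbb Eg+O(1)$ by (S4) and mixing. The left side is $O(\sqrt j)$ by Lemma S1. Thus $\mathbb Eg=0$.

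*Step 3: General local functions.* By density, we may take $u$ bounded and centred. Let $K$ be large. Let $i_-$ be the last reset in $\{-K,-K-q,\dots\}$, and $i_+$ the first reset in $\{K,K+q,\dots\}$.

Each function $u\mathbf 1\{i_-=i,\ i_+=i'\}$ is a shift of a function from Step 2. The indices $i_\pm$ have geometric tails, so the bound in Lemma S1(1) allows us to sum (S5) over $i$ and $i'$. We obtain

$$
\Lambda(u)=\mathbb E\bigl[u\,G(\bar\tau_{i_-+1},\dots,\bar\tau_{i_+})\bigr]=\sum_{k=-K+r}^K\mathbb E[u\,g_k]+\mathbb E[uR_-]+\mathbb E[uR_+].
$$

Here $g_k=g(\bar\tau_{k-r+1},\dots,\bar\tau_k)$. The remainders $R_-$ and $R_+$ collect the other terms of (S4) on the left and on the right.

The remainders are bounded in $L^2$, uniformly in $K$. Indeed, a term ending at $k$ enters $R_-$ only if there is no grid reset in $[k,-K]$, and this event is independent of the term. It enters $R_+$ only if there is no grid reset in $[K,k-r-q]$, and given this event its second moment is bounded by (R2). In both cases the norms of the terms decay geometrically.

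Finally, $R_-$ depends on pairs with index at most $-K+q+r$, and $R_+$ on pairs with index greater than $K-r$. Mixing gives $\mathbb E[uR_\pm]\to0$ as $K\to\infty$. Hence $\Lambda(u)=\langle g,u\rangle$. Taking $u=g$ gives $\|g\|\le1$. $\square$

*Proof of Theorem 5.* Take a sequence along which the efficiency tends to its upper limit, which we may assume is positive. Put $F_T=\Pi_T\ell_T/\|\Pi_T\ell_T\|_2$. Along a subsequence, Assumption 2 and Proposition S6 give

$$
n^{-1/2}\|\Pi_T\ell_T\|_2=n^{-1/2}\,\mathbb E[F_T\ell_T]\longrightarrow\langle g,s\rangle.\tag{S6}
$$

Since $g\in\mathcal H_r$ and $\|g\|\le1$, the limit is at most $\|P_{\mathcal H_r}s\|$. $\square$

## C Proof of Theorem 7(1)

For $b<M$, the integral $\int_0^T\Phi_t^b\,dt$ belongs to $\mathcal V_T$. The censored segment contributes $o(\sqrt T)$ in $L^2$, since the gaps have exponential tails. By Lemma S1(3), every element of $\mathcal O_M$ is visible, and (S1) gives the lower bound. By (S6), the upper bound follows once we show that the function $g$ of Proposition S6 lies in $\mathcal O_M$.

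A word $w=(w_1,\dots,w_j)$ defines a function $x_t$ that moves linearly from $w_{i-1}$ to $w_i$ in time $w_i$, for $i=2,\dots,j$. Let $\Gamma(w)$ be the degree-$M$ signature of the path $(\int x_t^b\,dt)_{0\le b<M}$. It is polynomial in $w$ and lies in the free nilpotent group of step $M$ over $\mathbb R^M$, whose Lie algebra we call $\mathfrak g$. Its first level is $\sum_io(w_{i-1},w_i)$, where $o=(o_0,\dots,o_{M-1})$.

In this appendix, words are joined at a shared end letter, so that $\Gamma(uv)=\Gamma(u)\Gamma(v)$. Put $H(w)=\sum_ig(w_{i-1},w_i)$.

**Lemma S7 (Dependence Through $\Gamma$).** *On words of any finitely many given lengths, $H$ is almost everywhere a single measurable function of the first letter, the last letter and $\Gamma(w)$.*

*Proof.* In a signature coordinate of $(t,x_t)$, integrate out each run of $dx$ factors. A run of length $i$ between times $t$ and $t'$ gives $(x_{t'}-x_t)^i/i!$. Therefore $S^M(t,x_t)$ is determined by the end letters and $\Gamma(w)$. So is the duration of $w$. Let $\mathcal G$ be the $\sigma$-field generated by these quantities on the disjoint union of the given lengths.

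In (S3), separate the event that the inserted word straddles time $T$. The rest of the expectation is a $\mathcal G$-measurable function of $w$. For each realisation, at most $j$ values of $k$ give a straddling word of length $j$. So, for bounded $\varphi$, these terms contribute $O(n^{-1/2})$ to $n^{-1/2}\mathbb E[F_T\Sigma_nv^\varphi]$.

It follows that $\int G\varphi=0$ for every bounded $\varphi$ with zero conditional mean given $\mathcal G$. Thus $G$ is $\mathcal G$-measurable, and so is $H(w)=G(w)-G(w_1)$. $\square$

**Lemma S8 (Full Rank).** *For some length $K$, the differential of $\Gamma$ in the interior letters is surjective at almost every word.*

*Proof.* Consider words that begin and end with $1$. Let $V(w)\subset\mathfrak g$ be the image of this differential, translated on the right to the identity. Then

$$
V(uv)\supset V(u)+\operatorname{Ad}_{\Gamma(u)}V(v).
$$

Choose $u$ of maximal rank, and put $V_0=\operatorname{Ad}_{\Gamma(u)}^{-1}V(u)$. Maximality gives $V(v)\subset V_0$ for every $v$, and hence $V(u)=V_0$. Applying the inclusion to $vu$ gives $\operatorname{Ad}_{\Gamma(v)}V_0=V_0$. Differentiating at $v=u$ shows that $V_0$ is a subalgebra.

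The polynomials $o_b(1,y)+o_b(y,1)$ have the distinct positive degrees $b+1$. So $V_0$ projects onto $\mathbb R^M=\mathfrak g/[\mathfrak g,\mathfrak g]$. A subalgebra of a nilpotent Lie algebra with this property is the whole algebra. Finally, a polynomial map with full rank at one point has full rank almost everywhere. $\square$

*Completion of the proof.* Consider joined words $uwv$, where $u$ and $v$ have length $K$ and $w$ has length $3$ or $4$. Fix, outside a null set, the two outer letters and the end letters $x,z$ of $w$. Restrict the interior letters of $u$ and $v$ to balls on which $\Gamma$ is a submersion. Their images $O_1,O_2$ are open and connected. Lemma S7 gives locally integrable $\phi_1,\phi_2$ and a measurable $\phi$ such that

$$
\phi\bigl(h\,\Gamma(w)\,h'\bigr)=\phi_1(h)+H(w)+\phi_2(h')\tag{S7}
$$

for almost every $w$, $h\in O_1$ and $h'\in O_2$.

Fix such a $w$ and $\chi\in\mathfrak g$. The left side is unchanged when $h$ is replaced by $he^{t\chi}$ and $h'$ by $\Gamma(w)^{-1}e^{-t\chi}\Gamma(w)h'$. Differentiate in the sense of distributions. The left-invariant derivative of $\phi_1$ along $\chi$ equals the right-invariant derivative of $\phi_2$ along $\operatorname{Ad}_{\Gamma(w)}^{-1}\chi$. They depend on different variables, so both equal a constant $\alpha(\chi)$.

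Taking commutators of left-invariant derivatives shows that $\alpha$ vanishes on $[\mathfrak g,\mathfrak g]$. Thus $\alpha$ is a linear function of the first level, and $\phi_1-\alpha$ and $\phi_2-\alpha$ are constant. It is determined by the end letters of $u$ alone, and also by those of $v$ alone. By Fubini's theorem, it is the same for almost every choice of the four letters.

By (S7), $H(w)-\alpha(\Gamma(w))$ is, up to a fixed constant, the almost-everywhere value of $\phi-\alpha$ on the open set $O_1\Gamma(w)O_2$. These sets overlap for nearby values of $\Gamma(w)$. The words of each length form a connected set, and $\Gamma(x,0,z)=\Gamma(x,0,0,z)$. Hence $H-\alpha\circ\Gamma$ takes one value on almost all words of lengths $3$ and $4$ with ends $x,z$.

Put $\tilde g=g-\alpha(o)$. Length $3$ shows that $\tilde g(x,y)+\tilde g(y,z)$ does not depend on $y$. Integrating in $z$ gives $\tilde g(x,y)=f_1(x)-f_2(y)$ with $f_1,f_2\in L^2(\nu)$. Substituting back shows that $f_1-f_2$ is constant. Comparing lengths $3$ and $4$ shows that this constant is zero.

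Thus $\tilde g$ telescopes, so it has mean zero and is null in $\mathcal H$. Since $\mathbb Eg=0$, we conclude that $g=\alpha(o)\in\mathcal O_M$. $\square$

## D Proof of Theorem 6

**Lemma S9 (Iterated Sums).** *For the delay lift and any polynomial $P$, the sum*

$$
\sum_{1\le k_1<\dots<k_p\le m}P(k_1,z_{k_1},\dots,k_p,z_{k_p})
$$

*belongs to $\mathcal V_T$ when $M\ge p+\deg P$.*

*Proof.* Let $S_k$ be the signature after piece $k$, and let $\mathbf e$ be the unit vector of the counting channel. Along the counting edge of piece $k$, the running signature is $S(t)=S_{k-1}\exp(z_k)\exp(t\mathbf e)$ for $0\le t\le1$. Therefore

$$
S_{k-1}=\Bigl(\int_0^1S(t)\,dt\Bigr)\frac{\mathbf e}{\exp(\mathbf e)-1}\exp(-z_k),
$$

where the fraction is a formal power series. On that edge, $z_k$ is part of the first level of $S(t)$.

Let $f$ be a linear functional of degree at most $D$, and let $\varphi$ be a polynomial. By the display and the shuffle identity, $\sum_{k\le j}f(S_{k-1})\varphi(z_k)$ is the integral against the counting channel of a linear functional of degree at most $D+\deg\varphi$. It is therefore linear in $S_j$, with degree at most $D+\deg\varphi+1$. Powers of $k$ can be absorbed into $f$ by shuffling. Induction on $p$ finishes the proof. $\square$

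By Lemmas S9 and S1(3), each polynomial in $r$ gaps is visible once $M$ exceeds its degree. Together with (S1) and Theorem 5, this proves the first limit in Theorem 6. Since $e_r\uparrow1$, it also proves the final assertion. For the second limit we need three more tools.

**Lemma S10 (Testing Distance).** *For integers $R,D\ge1$, there is a polynomial $\Xi$ of degree at most $2D$ with $\Xi(0)=1$ and $0\le\Xi\le1$ on $[0,R]$. It satisfies $\sum_{h=1}^R\Xi(h)\le2R/D^2$, and $|\Xi(h)|\le(4h/R)^{2D}$ for $h>R$.*

*Proof.* Set $\Xi(R\sin^2\theta)=(\sin D\theta/(D\sin\theta))^4$. On $(0,R]$, we have $\Xi(h)\le\min(1,R^2/(D^4h^2))$. This bound has integral $2R/D^2$ over $(0,\infty)$. For $h>R$, take $\theta=\pi/2+iy$ with $y>0$, and use $|\sin D\theta|\le e^{Dy}\le(2\sqrt{h/R})^D$. $\square$

**Lemma S11 (Testing Equality).** *Fix $\eta>0$. For each $D\ge1$, there are a polynomial $Q(x,y)$ of degree at most $D$ and a symmetric function $\Theta$ with values in $[0,1]$ such that, for $x,y\ge0$,*

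$$
Q(x,x)=1,\qquad|Q-\Theta|\le e^{-D+\eta(x+y)},\qquad\sup_x\int\Theta(x,y)\,\nu(dy)\le C_\eta D^{-1/2}.
$$

*Proof.* Let $L^2=\eta D/100$ and $\chi(t)=(\sin t/t)^2$. Put

$$
\Theta(x,y)=1-\bigl(1-\chi(L\sqrt x-L\sqrt y)\bigr)\bigl(1-\chi(L\sqrt x+L\sqrt y)\bigr).
$$

This is at most the sum of the two $\chi$ terms. The substitution $y=v^2$ then bounds its integral by $C/L$.

The expression is even in each square root, so $\Theta$ is entire in $(x,y)$. Let $Q$ be its Taylor polynomial of total degree $D$. Since $\Theta(x,x)=1$, also $Q(x,x)=1$. For $|\zeta|=4$, we have $|\Theta(\zeta x,\zeta y)|\le3e^{8L(\sqrt x+\sqrt y)}$. Cauchy's estimate gives

$$
|Q-\Theta|\le4^{-D}e^{8L(\sqrt x+\sqrt y)}\le4^{-D}e^{32L^2/\eta}e^{\eta(x+y)}\le e^{-D+\eta(x+y)}.\qquad\square
$$

**Lemma S12 (Stationary Kernels).** *Let $K(k,l)\ge0$ be symmetric, let $Y_k\ge0$, and suppose that they are jointly stationary. Put $d_k=\sum_lK(k,l)$. For $p>1$,*

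$$
\Bigl\|\sum_lK(0,l)Y_l\Bigr\|_p\le\|d_0\|_{2p}\|Y_0\|_{4p}.
$$

*Proof.* Let $Z\ge0$ have norm one in the dual of $L^p$. Put $a=2p$ and $a'=a/(a-1)$. Hölder's inequality, symmetry and stationarity give

$$
\mathbb E\sum_lK(0,l)ZY_l\le\bigl(\mathbb E[d_0Z^{a'}]\bigr)^{1/a'}\bigl(\mathbb E[d_0Y_0^a]\bigr)^{1/a}\le\|d_0\|_{2p-1}^{1/a'}\|d_0\|_2^{1/a}\|Y_0\|_{4p}.\qquad\square
$$

*Completion of the proof.* Suppose that $M/T^{2/(r+3)}\to\infty$. Let $u$ be a monomial in $r+p-1$ consecutive gaps that is divisible by the first of them. Such monomials span a dense subspace of $L^2$, by polynomial density for the law weighted by the square of that gap. By (S1), it suffices to show that $u$ is visible.

*Step 1: Construction.* Write $u$ as $\prod_{i=1}^pg_i(z_{k+i-1})$ with monomials $g_i$, where $g_1$ is divisible by its first argument. Then $g_1(z_k)=0$ for $k<r$.

Choose $R=\lceil C_1T\rceil\ge\max(n,T)$ such that $\mathbb P(m\ge j)\le e^{-j}$ for $j\ge R$. Choose $D=o(M)$ with $D\le T^{2/3}$ and $D^{(r+3)/2}/T\to\infty$. Take $\eta$ small, depending only on $p$ and $r$. For $k<l$, define

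$$
\Omega(k,l)=\Xi(l-k-1)\prod_{i=0}^{r-2}Q(\tau_{k-i},\tau_{l-1-i}).
$$

This is a polynomial in $(k,z_k,l,z_l)$, and $\Omega(k,k+1)=1$. By Lemma S9, for large $T$,

$$
F=\sum_{k_1<\dots<k_p\le m}\ \prod_{i=1}^pg_i(z_{k_i})\prod_{i=1}^{p-1}\Omega(k_i,k_{i+1})\ \in\ \mathcal V_T.
$$

The tuples of consecutive indices give exactly the sum of $u$ over the observed blocks. Let $\mathcal E_j$ be the sum over the other tuples with $k_p\le j$. Since $m\in\mathcal V_T$, Lemma S1(3) reduces our task to proving $\operatorname{Var}\mathcal E_m=o(T)$.

*Step 2: False neighbours are rare.* Let $\gamma_i$ be the sum of the absolute values of the terms of $\mathcal E_R$ whose tuple contains $i$. We claim that $\delta=\max_i\|\gamma_i\|_4\to0$.

Each term of $\gamma_i^4$ is a nonnegative function of at most $4pr$ gaps. By (R2), at the cost of a constant, we may take the gaps to be i.i.d. with law $\nu$ and indexed by $\mathbb Z$. Extend $|\Omega|$ symmetrically, and set it to zero at distances greater than $R$.

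Consider $d'_0=\sum_{|l|\ge2}|\Omega(0,l)|$. We show that $d'_0\to0$ in $L^P$, for any fixed $P$ with $2\eta P<1$. Replacing $Q$ by $\Theta$ costs $O(Re^{-D})$. The forward half of the sum becomes at most

$$
\sum_{h=1}^R\Xi(h)\prod_{i=0}^{r-2}\Theta(\tau_{-i},\tau_{h-i}).
$$

For $r=1$, this is at most $2R/D^2\to0$. For $r\ge2$, each of the finitely many terms with $h<r-1$ tends to zero in $L^P$. Split the other terms into residue classes modulo $r-1$, and condition on $(\tau_{2-r},\dots,\tau_0)$. Each class is a sum of independent variables in $[0,1]$, with total mean at most

$$
CRD^{-2}D^{-(r-1)/2}\longrightarrow0.
$$

All its moments therefore tend to zero. The backward half is treated in the same way.

The full row sums of $|\Omega|$ are $2+d'_k$. Every tuple in $\gamma_0$ has a link of length at least two. Fix the position of such a link and the position of the index $0$. Sum out the other indices from both ends, using Lemma S12 and Hölder's inequality. The chosen link gives a norm of $d'_0$, and all other factors are bounded. Only moments up to an order depending on $p$ are used. This proves the claim.

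*Step 3: Variance.* Resampling $\omega_j$ changes $z_i$ with probability at most $Ce^{-|i-j|/C}$. By Hölder's inequality, it changes $\mathcal E_n$ by at most $C\delta$ in $L^2$. Fact (R3) gives $\operatorname{Var}\mathcal E_n\le Cn\delta^2$. By Lemma S1(2),

$$
\|(\mathcal E_m-\mathcal E_n)\mathbf 1_{m\le R}\|_2\le\delta\sum_i\mathbb P(i\text{ lies between }m\text{ and }n)^{1/4}\le C\delta\sqrt T.
$$

On $\{m>R\}$, Lemmas S10 and S11 give, for small $\eta$ and large $T$,

$$
|\mathcal E_m|\le m^pT^{\deg u}(4m/R)^{2Dp}(2e^{2\eta T})^{pr}\le e^{m/4}.
$$

Also $\|\mathcal E_n\|_4\le n\delta$. By the choice of $R$, this event contributes $o(1)$. Hence $\operatorname{Var}\mathcal E_m=o(T)$. $\square$

## E Proof of Theorem 7(3)

Let $\mu$ be the measure $\Phi_t\,dt$ for the uncensored embedding. For the counting lift, let it be the counting measure of the events. For smooth $w$ compactly supported in $(0,L)$, write $\mu_t(w)=\int w(t'-t)\,\mu(dt')$. Let $\Psi_t$ be a fixed polynomial in finitely many such variables.

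Throughout this proof, the effects of the initial coupling, the window ends and censoring are bounded by polynomials in the coupling index, the largest relevant gap and the largest local event count. They are $o(\sqrt T)$ in $L^2$ by (R1) and (R2).

*Step 1: Approximation in $\mathcal V_T$.* The $j$-th derivative of $\theta\mapsto w(T\sin^2\theta)$ is $O(T^{j/2})$. By Jackson's theorem, some polynomial $\tilde w$ of degree $D$ approximates $w$ on $[0,T]$ with error $O((\sqrt T/D)^j)$. If $D$ is a small constant multiple of $M$, this error is smaller than any power of $1/T$.

By the shuffle identity,

$$
\int_0^T\prod_i\Bigl(\int_t^T\tilde w_i(t'-t)\,\mu(dt')\Bigr)dt,
$$

computed on the observed lift, is a linear signature functional of degree $O(D)$. Hence $\int_0^T\Psi_t\,dt$ is within $o(\sqrt T)$ of $\mathcal V_T$.

*Step 2: Density.* Let $u$ be a bounded, compactly supported function of $K$ gaps, and put

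$$
\Psi^*_t=\sum_ku(\tau_{k+1},\dots,\tau_{k+K})\mathbf 1\{0<t_k-t<1\}.
$$

For large $L$, this is a function of the events in $(t,t+L)$. Countably many $\mu_t(w)$ determine those events. They are the atoms of $\mu$ or, almost surely, the corners of $\Phi$.

In the stationary process, consider the finite measure that assigns to a functional $Z_t$ the value $\mathbb E[\tau_1^3\int_{t_0}^{t_1}Z_t\,dt]$. Each $\mu_t(w)$ has an exponential moment under this measure. Indeed, Assumption 1 gives exponential tails for gaps, overshoots and local counts. Polynomials in the $\mu_t(w)$ therefore approximate $\Psi^*$ in $L^4$. By Hölder's inequality, for any $\delta>0$ we can choose $\Psi$ such that

$$
\Delta_k=\int_{t_{k-1}}^{t_k}(\Psi^*_t-\Psi_t)\,dt\quad\text{satisfies}\quad\|\Delta_k\|_4\le\delta.
$$

Adjusting the constant term of $\Psi$, we may also assume $\mathbb E\Delta_k=0$.

*Step 3: Variance.* Resampling $\omega_j$ changes $\Delta_k$ with probability at most $C_Le^{-|j-k|/C_L}$. As in Step 3 of Appendix D, (R3) and Lemma S1(2) give $\|\sum_{k\le m}\Delta_k\|_2\le C_L\delta\sqrt T$. The constant does not depend on $\Psi$.

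Since $\delta$ is arbitrary, the sum of $u$ over the observed blocks is within $o(\sqrt T)$ of $\mathcal V_T$. The observed gaps sum to $T$ up to a boundary term. So Lemma S1(3) shows that $u-(\mathbb Eu/\mathbb E\bar\tau_0)\bar\tau_0$ is visible. Functions of this form approximate every centred local function, and (S1) completes the proof. $\square$

## F Proof of Proposition 8

**Lemma S13 (Mixed Differences).** *If a function $u$ of $K>r$ consecutive gaps belongs to $\mathcal H_r$, then it is almost everywhere a function of the first $K-1$ gaps plus a function of the last $K-1$.*

*Proof.* Let $\varphi=a(w_1)b(w_2,\dots,w_{K-1})c(w_K)$ be bounded, with $a$ and $c$ centred under $\nu$. Take $v^\varphi$ as in Appendix B.4. On its support, $\sigma_1$ and $\sigma_K$ influence no gaps other than $\bar\tau_1$ and $\bar\tau_K$, respectively. So $v^\varphi$ is uncorrelated with any function of the gaps that omits one of these two.

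Hence $v^\varphi$ is orthogonal to $\mathcal H_r$, while $\langle v^\varphi,u\rangle=\int u\varphi\,d\nu^K$. The vanishing of all these integrals gives the decomposition. $\square$

*Case 1.* The hazard is bounded above and below, and it equals a fixed constant after age $A$. This gives Assumption 1 with $q=1$. The score is the integral of a bounded predictable function against the compensated counting process. Multiply that function by the indicator that one of the last $K$ gaps exceeds $A$. Its integral over one gap is then local, centred and linearly bounded. By the martingale isometry, the mean squared error is $O(Te^{-K/C}+K)$. Lemma S1(3) gives the approximation required in Assumption 2. The remaining condition, $\liminf\mathbb E\ell_T^2/T>0$, is not automatic in this general case. It holds exactly when the parameter derivative of the intensity is not almost surely zero in the stationary process, so case 1 excludes parameters that have no first-order effect on the intensity.

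*Case 2.* At rate one, $\ell_T=m-T$, so $s=1-\bar\tau_0\in\mathcal H_1$. A nonzero element of $\mathcal O_M$ is a polynomial whose top-degree part is a multiple of some $o_b$ with $b\ge1$. It contains the mixed monomial $x^by$. By Lemma S13 it is not in $\mathcal H_1$. Hence $s\notin\mathcal O_M$.

*Case 3.* The hazard lies in $[\mu,\mu+\alpha q\beta]$, and its excess over $\mu$ has integral at most $\alpha q$. This gives Assumption 1 with $A=0$. Differentiating the log-likelihood shows that, up to a bounded error, the score is the sum over blocks of

$$
u=\frac Z{\mu+\alpha Z}-1+e^{-\beta(\tau_1+\dots+\tau_q)},\qquad Z=\beta\sum_{i=1}^qe^{-\beta(\tau_i+\dots+\tau_q)}.
$$

This function is bounded, and it is centred because the score is.

Put $x=e^{-\beta\tau_1}$, $y=e^{-\beta\tau_q}$ and $b=e^{-\beta(\tau_2+\dots+\tau_{q-1})}$. As $y\to0$, we have $\partial_x\partial_yu\to b(1+\beta/\mu)>0$. By Lemma S13, $u\notin\mathcal H_r$ for $r<q$. In particular $u\ne0$ in $\mathcal H$, so Assumption 2 holds with $s=u$, and $e_r<1$.

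*Case 4.* The true process is Poisson with rate one. The score is the integral of $Z_t-1$ against the compensated counting process, where $Z_t=\sum_{t_k<t}\beta e^{-\beta(t-t_k)}$. Replacing $Z$ by its stationary version costs $O(1)$ in $L^2$. That version has mean $1$ and variance $\beta/2$.

Let $Z^{(K)}$ be its conditional mean given the last $K$ event times. Let $a_K$ be the age of the $K$-th most recent event, which has law Gamma$(K)$. Then $Z-Z^{(K)}=e^{-\beta a_K}(Z'-1)$, where $Z'$ is a copy of $Z$ independent of those times. Therefore

$$
\mathbb E(Z-Z^{(K)})^2=\tfrac\beta2(1+2\beta)^{-K}.
$$

Let $u^{(K)}$ be the compensated integral of $Z^{(K)}-1$ over one gap. It is a martingale difference depending on $K$ gaps. The isometry and Lemma S1(3) give Assumption 2, with $u^{(K)}\to s$ and $\|s\|^2=\beta/2$.

The gaps are independent. So a function $g$ of $r$ gaps, ending at index $0$, equals in $\mathcal H$ the martingale difference

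$$
d=\sum_{k\ge0}\bigl(\mathbb E[g_k\mid\bar\tau_i,\ i\le0]-\mathbb E[g_k\mid\bar\tau_i,\ i<0]\bigr),
$$

which depends on the same $r$ gaps. For $K\ge r$, conditioning on these gaps gives

$$
\langle d,u^{(K)}\rangle=\mathbb E[d\,u^{(K)}]=\mathbb E[d\,u^{(r)}]=\langle d,u^{(r)}\rangle.
$$

Hence $P_{\mathcal H_r}s=u^{(r)}$. Its squared norm is $\operatorname{Var}Z^{(r)}=\frac\beta2\bigl(1-(1+2\beta)^{-r}\bigr)$. $\square$

## G Limitations

The threshold $T^{2/(r+3)}$ is sharp over the class of lifts of order $r$. For the interarrival embedding itself, when $e_2<1$, we show only that the critical exponent lies in $[2/5,1/2]$.

The results are asymptotic. They concern losses built from the mean truncated signature, and do not cover nonlinear critics applied to each sequence, untruncated signature kernels or hybrid losses.

The exponent relies on exponential-type gaps. Marks and heavy tails are not treated, and the Hawkes model with untruncated memory is covered only at zero excitation. Efficiency is defined only for parameters with positive information rate, a condition that must be added to case 1 of Proposition 8, as noted in its proof.
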